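# Accelerated Convergence of Greedy Algorithms for Neural Network Training with Random Data Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study what the equal-weight greedy algorithm does when it is applied to noisy data and never stopped. The iterates always converge, at the classical rate $k^{-1/2}$, to the projection of the data onto the closed convex hull of the nodes. We show that random noise of any positive level squares this rate.

For sigmoidal networks and Gaussian radial basis functions the error is almost surely $\mathcal O(1/k)$, in $L^2$ and in all Sobolev norms, and this order is exact. For ReLU and Heaviside nodes the $L^2$-estimate holds up to a factor $\sqrt{\log k}$. With finitely many measurements the rate $1/k$ holds for every compact subanalytic set of nodes and almost all data, without convexity or non-degeneracy assumptions. Examples show that neither the noise nor the regularity of the set of nodes can be dispensed with.

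**Keywords:** Greedy Approximation, Random Noise, Neural Networks, Herding, Conditional Gradient Method

**AMS Subject Classification:** 41A46, 41A65, 65J20, 90C25

## 1 Introduction

Let $G$ be a bounded set of network nodes in a Hilbert space, and let $f\in\overline{\mathrm{co}}(G)$. The greedy algorithm adds one node per step and forms the average $f_k=(g_1+\dots+g_k)/k$. By an argument going back to Jones and Barron (cf. [4, 14]),
$$\|f-f_k\|\le Ck^{-1/2}.\tag{1.1}$$

Burger and Hofinger [6] apply this algorithm to noisy data $f^\delta$, which may lie outside the hull. They stop the iteration when their estimate for the residual breaks down, and they obtain rates in stronger norms by interpolation. In their proofs the projection $Pf^\delta$ of the data onto the hull serves as an auxiliary element.

We ask what happens beyond the stopping index: *how fast do the iterates approach $Pf^\delta$, and does noise make this convergence slower or faster?* It turns out to make it faster.

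- *Data given as a function.* For Gaussian noise of any positive level and the usual activation functions, almost surely $\|f_k-Pf^\delta\|=\mathcal O(\sqrt{\log k}/k)$ (Theorem 3.3).
- *Stronger norms.* For smooth activation functions the rate is $\mathcal O(1/k)$, with no loss in stronger norms (Theorem 3.6).
- *Finitely many measurements.* For every compact subanalytic $G\subset\mathbb R^m$, the rate is $\mathcal O(1/k)$ for all data outside a closed null set (Theorem 4.3).

The rate $1/k$ has been studied for the closely related herding and conditional gradient methods. It holds in finite dimensions for a target in the relative interior of the hull [7]. This hypothesis fails for the usual kernels of infinite rank [3], and so can the conclusion [13]. For ReLU nodes in $\nu$ variables, even the best networks with bounded weights cannot beat the exponent $\frac12+\frac3{2\nu}$ on the whole hull [21].

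For solutions on the boundary, acceleration with prescribed step sizes is known for polytopes under strict complementarity [2, 23] and for uniformly convex sets [23]. Reference [23] also treats one special kernel of infinite rank. The hull of a family of network nodes is in general neither a polytope nor uniformly convex.

Methods that re-optimize all weights in every step converge linearly [19], provided the solution is *assumed* to satisfy a non-degeneracy condition like that of [11] (see also [20]). We are not aware of an earlier result giving the rate $1/k$ for the unmodified iteration and almost all data, either for networks or for general semialgebraic sets.

Several ideas are borrowed. Bounding the dimension of a face by the divergence of the projection is familiar from the theory of degrees of freedom [17, 20], and projections of white noise onto convex sets were studied in [22]. We use the genericity theorem of [10]. In finite dimensions we use the duality with subgradient methods [1] and the description of such methods near an active manifold developed in [5, 8].

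The fast rates concern the distance to $Pf^\delta$, and their constants depend on the realization of the noise. The distance to $f$ remains limited by the noise level.

Section 2 collects estimates valid for all data. Section 3 contains the analysis for random noise. In Section 4 we verify the assumptions for specific networks and treat finitely many measurements. Section 5 gives two examples with slow convergence.

## 2 Greedy Approximation without Stopping

### 2.1 Preliminaries

Let $G$ be a compact subset of a real Hilbert space $H$, let $R$ be its diameter, and let $K=\overline{\mathrm{co}}(G)$. In order to include white noise, we admit as *data* any linear functional $h\mapsto\langle y,h\rangle$ on the span of $K$ that is continuous on $K$. Put
$$J_y(h)=\tfrac12\|h\|^2-\langle y,h\rangle .$$
For $y\in H$ this equals $\frac12\|y-h\|^2$ up to a constant.

The *projection* $p=Py$ is the unique minimizer of $J_y$ on $K$. It is characterized by
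$$d(h):=\langle y-p,\,p-h\rangle\ge0\qquad\text{for all }h\in K .$$
We call the affine function $d$ the *depth*. It satisfies $J_y(h)-J_y(p)=\frac12\|h-p\|^2+d(h)$. Adding two variational inequalities gives
$$\|P(y+z)-P(y+z')\|^2\le\langle z-z',P(y+z)-P(y+z')\rangle,\qquad z,z'\in H.\tag{2.1}$$

The *contact set* is $Z=\{g\in G: d(g)=0\}$. Since $G$ is compact, $p$ is the barycenter of a probability measure $\mu$ on $G$. Since $d(p)=0$, this measure is carried by $Z$.

The letters $C,c$ denote positive constants that may depend on $G$ and $y$, but not on $k$.

### 2.2 Basic Estimates

**Algorithm 2.1.** Set $f_0=0$. For $k=1,2,\dots$, choose any minimizer $g_k\in G$ of $J_y\big(\frac{k-1}kf_{k-1}+\frac1kg\big)$ and set $f_k=\frac{k-1}kf_{k-1}+\frac1kg_k$.

This is Algorithm 3.2 of [6] with exact minimization and no stopping rule. Define
$$S_k=k(f_k-p)=\sum_{j\le k}(g_j-p).$$
The rate $1/k$ means that $S_k$ is bounded. Multiplying the objective by $2k^2$, we see that $g_k$ minimizes
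$$Q_k(g)=\|S_{k-1}+g-p\|^2+2k\,d(g).\tag{2.2}$$
For $a\in Z$, the inequality $Q_k(g_k)\le Q_k(a)$ yields
$$k\,d(g_k)\le(\|S_{k-1}\|+R)\,\|g_k-a\|.\tag{2.3}$$

The next lemma is the classical averaging argument. Estimates of this type for targets outside the hull go back to [16].

**Lemma 2.2.** *Let $\gamma=\inf_{v\in H}\sup_{g\in G}(\|g-v\|^2-\|p-v\|^2)$. Then $\|S_k\|^2\le\gamma k$. In particular, if $f\in K$ and $\|y-f\|\le\delta$, then $\|f-f_k\|\le\delta+\sqrt{\gamma/k}$ for all $k$.*

*Proof.* For every $v$ we have $\int\|g-p\|^2d\mu=\int\|g-v\|^2d\mu-\|p-v\|^2$, so this integral is at most $\gamma$. Hence $\|S_k\|^2\le\int Q_k\,d\mu\le\|S_{k-1}\|^2+\gamma$. The last assertion follows from (2.1). □

If $p\notin G$, the order $1/k$ cannot be improved by any choice of nodes, because
$$\|S_k\|+\|S_{k-1}\|\ge\operatorname{dist}(p,G).\tag{2.4}$$

Let $V=\operatorname{span}(Z-p)$. When $V$ has finite dimension, we write $\Pi$ for the orthogonal projection onto $V$ and split
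$$u_k=\Pi S_k,\qquad v_k=S_k-u_k .$$

**Lemma 2.3.** *Suppose that $\dim V<\infty$ and that $p$ lies in the relative interior of $\mathrm{co}(Z)$. Put $b_k=\|v_{k-1}\|^2-\|v_k\|^2-2k\,d(g_k)$. Then*
$$\|u_k\|\le C\Big(1+\max_{j\le k}\,(b_j)_+\Big).$$

*Proof.* There is $\varrho>0$ such that for each $u\in V$ some $a\in Z$ satisfies $\langle u,a-p\rangle\le-\varrho\|u\|$. Choose $a$ for $u=u_{k-1}$. Then $Q_k(g_k)\le Q_k(a)$ gives
$$\|u_k\|^2\le\|u_{k-1}\|^2-2\varrho\|u_{k-1}\|+R^2+b_k .$$
Thus $\|u_k\|$ can exceed $\|u_{k-1}\|$ only if $2\varrho\|u_{k-1}\|\le R^2+b_k$, and it does so by at most $R$. □

## 3 Greedy Algorithms with Random Noise

### 3.1 Assumptions

Let $\Omega\subset\mathbb R^\nu$ be open and bounded, let $H=L^2(\Omega)$, and let $\Theta\subset\mathbb R^q$ be an infinite compact set of parameters. With $\varphi_t=\Phi(\cdot,t)$ and $B>0$ we take
$$G=\{c\,\varphi_t:\ |c|\le B,\ t\in\Theta\}.$$
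For arbitrary $f\in L^2(\Omega)$ and $\delta>0$, the data are
$$y=f^\delta=f+\delta\sum_{j}\beta_j\xi_je_j .\tag{3.1}$$
Here $(e_j)$ is an orthonormal basis, $0<\beta_j\le1$, and the $\xi_j$ are independent standard normal variables. The choice $\beta_j=1$ gives white noise. If $\sum\beta_j^2<\infty$, the noise belongs to $L^2(\Omega)$, as in [6].

**Standard Assumptions 3.1.**

- **(A1)** The map $t\mapsto(\langle\varphi_t,e_j\rangle/\beta_j)_j$ is Hölder continuous from $\Theta$ to $\ell^2$.
- **(A2)** The kernel $\langle\varphi_t,\varphi_{t'}\rangle$ is Lipschitz continuous on $\Theta\times\Theta$.
- **(A3)** Each $\eta_j(t)=\langle e_j,\varphi_t\rangle$ is of class $C^2$ near $\Theta$. For any distinct $t_1,\dots,t_N\in\Theta$, the sequences $(\partial^\alpha\eta_j(t_i))_j$ with $i\le N$ and $|\alpha|\le2$ are linearly independent.

These assumptions involve neither $f$ nor $Pf^\delta$. They are verified for specific networks in Section 4.1.

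By (A1) and Dudley's entropy bound,
$$w:=\sup_m\ \mathbb E\,\sup_{g\in G}\sum_{j\le m}\xi_j\langle e_j,g\rangle/\beta_j<\infty .\tag{3.2}$$
By the same bound and the Itô–Nisio theorem (for both see [15]), the series in (3.1) almost surely converges uniformly on $G$, and hence on $K$. Thus $y$ is admissible in the sense of Section 2.1.

### 3.2 Structure of the Projection

For $\tau=(\epsilon,t)\in\{\pm1\}\times\Theta$ write $\psi(\tau)=\epsilon B\varphi_t$. Every $g\in G$ has the form $\theta\psi(\tau)$ with $0\le\theta\le1$.

Given $\tau_i=(\epsilon_i,t_i)$, let $I_i$ be the set of indices $l$ for which the coordinate $t^l$ attains its maximum or minimum over $\Theta$ at $t_i$. Put
$$\rho_i(\tau)=|\tau-\tau_i|^2+\sum_{l\in I_i}|t^l-t_i^l| .$$
On $\{\epsilon_i\}\times\Theta$ this function coincides with a quadratic polynomial in $t$.

**Proposition 3.2.** *Under Assumptions 3.1 the following holds almost surely.*

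*(a) The contact set consists of finitely many linearly independent nodes $a_i=\psi(\tau_i)$, $i\le N$. Moreover $p=\sum c_ia_i$ with $\sum c_i=1$ and all $c_i>0$.*

*(b) If $\tau_i$ is nearest to $\tau$ among $\tau_1,\dots,\tau_N$, and $0\le\theta\le1$, then*
$$d(\theta\psi(\tau))\ge c\,\big(1-\theta+\rho_i(\tau)\big).\tag{3.3}$$

*Proof.* Let $\Pi_m$ be the orthogonal projection onto $E_m=\operatorname{span}(e_1,\dots,e_m)$. Conditionally on $(\xi_j)_{j>m}$ we have $y=y_0+x$, where $y_0$ is fixed and $x$ has a Gaussian density on $E_m$.

*Step 1: the contact set is finite.* By (2.1), the map $x\mapsto\Pi_mP(y_0+x)$ is Lipschitz and monotone. Its derivative $A_m$ therefore exists almost surely and has a nonnegative quadratic form. Gaussian integration by parts and (3.2) give
$$\mathbb E\operatorname{tr}A_m=\delta^{-1}\,\mathbb E\sum_{j\le m}\xi_j\langle e_j,Py\rangle/\beta_j\le w/\delta .$$
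By Fatou's lemma, $\liminf_m\operatorname{tr}A_m<\infty$ almost surely.

Let $h=a-p$ with $a\in Z$. The variational inequality shows that $P(y+sh)=p+sh$ for $0\le s\le1$. Comparing with $P(y+s\Pi_mh)$ and letting $s\downarrow0$, we obtain
$$\|A_m\Pi_mh-\Pi_mh\|\le\|h-\Pi_mh\| .$$
By linearity, $A_m\Pi_mh\to h$ for every $h\in V$. For orthonormal $h_1,\dots,h_n\in V$ it follows that
$$n=\lim_m\sum_i\langle A_m\Pi_mh_i,\Pi_mh_i\rangle\le\liminf_m\operatorname{tr}A_m .$$
Hence $\dim V<\infty$.

We have $2d(0)=d(g)+d(-g)$ for $g\in G$. So $d(0)=0$ would imply $Z=G$, whose span has infinite dimension by (A3). Therefore $d(0)>0$. Consequently $Z$ contains only nodes $\psi(\tau)$, with at most one sign for each $t$. These nodes are linearly independent, so $Z$ is finite, and $p=\sum c_ia_i$ with $c_i\ge0$ and $\sum c_i=1$.

*Step 2: perturbations that preserve $p$ can be reversed.* We use the following theorem of Drusvyatskiy and Lewis [10]. If $F$ is a proper convex function on $\mathbb R^m$, then for almost every $x$, any minimizer $\bar h$ of $F-\langle x,\cdot\rangle$ satisfies $x\in\operatorname{ri}\partial F(\bar h)$.

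Apply it to
$$F(\bar h)=\min\{J_{y_0}(h): h\in K,\ \Pi_mh=\bar h\},\qquad \bar h\in E_m,$$
with $\min\emptyset=\infty$. For $\bar h=\Pi_mp$ the minimum is attained exactly at $p$. Therefore
$$\partial F(\Pi_mp)=\{x'\in E_m: P(y_0+x')=p\}.$$
Taking all $m$ together, we find that almost surely
$$z\in\bigcup_mE_m,\quad P(y+z)=p\quad\Longrightarrow\quad P(y-\varepsilon z)=p\ \text{ for some }\varepsilon>0 .\tag{3.4}$$
For each $m$ the exceptional event is the projection of a Borel set. It is thus universally measurable, which justifies the conditioning.

*Step 3: growth of the depth.* By (A3) we can choose $z\in\bigcup E_m$ such that $\zeta(\tau)=\langle z,\psi(\tau)\rangle$ has at each $\tau_i$ the second-order Taylor polynomial $\kappa_i-2\rho_i$. Here $\kappa_i=0$ if $c_i>0$, and $\kappa_i=-1$ if $c_i=0$. Then $\langle z,p\rangle=0$, and $\zeta\le-\rho_i$ near $\tau_i$.

For real $s$, the identity $P(y+sz)=p$ is equivalent to
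$$d(\psi(\tau))\ge s\,\zeta(\tau)\qquad\text{for all }\tau .$$
This holds for small $s>0$, because $\zeta\le0$ near the $\tau_i$ and $d\circ\psi$ is bounded away from zero elsewhere. By (3.4) it also holds for some $s<0$.

Evaluating at $\tau_i$ gives $\kappa_i=0$, which completes (a). Near $\tau_i$ we obtain $d\circ\psi\ge|s|\rho_i$. Together with compactness this proves (3.3) for $\theta=1$. The general case follows from $d(\theta\psi)=(1-\theta)d(0)+\theta\,d(\psi)$, since $d(0)>0$ and $\rho_i$ is bounded. □

### 3.3 Convergence Rates

**Theorem 3.3.** *Let Assumptions 3.1 hold, and let $f\in L^2(\Omega)$ and $\delta>0$. Almost surely, every sequence generated by Algorithm 2.1 from the data (3.1) satisfies*
$$\|f_k-Pf^\delta\|=\mathcal O\big(\sqrt{\log k}\,/k\big).$$

*Proof.* Write $g_k=\theta\psi(\tau)$, let $\tau_{i(k)}$ be nearest to $\tau$, and set $\Delta_k=g_k-a_{i(k)}$ and $d_k=d(g_k)$. By (A2), both $\|\Pi\Delta_k\|$ and $\|\Delta_k\|^2$ are at most $C(1-\theta+|\tau-\tau_{i(k)}|)$. Hence (3.3) gives
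$$\|\Pi\Delta_k\|^2+\|\Delta_k\|^4\le Cd_k .\tag{3.5}$$

Since $a_{i(k)}-p\in V$, the inequality $Q_k(g_k)\le Q_k(a_{i(k)})$ reads
$$\|u_k\|^2+\|v_k\|^2+2kd_k\le\|u_k-\Pi\Delta_k\|^2+\|v_{k-1}\|^2 .$$
For large $k$ we conclude from (3.5) that
$$\|v_k\|^2-\|v_{k-1}\|^2\le C\|u_k\|\sqrt{d_k}-kd_k\le C\|u_k\|^2/k .\tag{3.6}$$
On the other hand, $\|v_k-v_{k-1}\|\le\|\Delta_k\|$. Therefore
$$b_k\le C\|v_{k-1}\|\,d_k^{1/4}-2kd_k\le C\|v_{k-1}\|^{4/3}k^{-1/3}.\tag{3.7}$$

Suppose that $\|v_k\|=\mathcal O(k^\lambda)$ with $\lambda>1/4$. Lemma 2.3 applies by Proposition 3.2(a), and with (3.7) it gives $\|u_k\|=\mathcal O(k^{(4\lambda-1)/3})$. By (3.6) the same bound then holds for $\|v_k\|$.

Lemma 2.2 allows us to start with $\lambda=1/2$. This leads to the exponent $1/3$ and then to $1/9$. Now (3.7) shows that $b_k$ is bounded above, so
$$\sup_k\|u_k\|<\infty .\tag{3.8}$$
A last application of (3.6) gives $\|v_k\|^2=\mathcal O(\log k)$. □

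The logarithm disappears for slightly longer steps, for instance for the common choice $2/(k+1)$.

**Corollary 3.4.** *Replace the step size $1/k$ in Algorithm 2.1 by $\alpha/(k+\alpha-1)$ with $\alpha>1$. Under Assumptions 3.1, almost surely $\|f_k-Pf^\delta\|=\mathcal O(1/k)$. If in addition $\alpha>2$ and $t\mapsto\varphi_t$ is Lipschitz, then $J_y(f_k)-\min_KJ_y=\mathcal O(1/k^2)$.*

*Proof.* Let $m_k=(k+\alpha-1)/\alpha$ and $S_k=m_k(f_k-p)$. Then $S_k=\lambda_kS_{k-1}+g_k-p$ with $\lambda_k=1-\frac{\alpha-1}{k+\alpha-2}$. The node $g_k$ minimizes (2.2) with $\lambda_kS_{k-1}$ and $m_k$ in place of $S_{k-1}$ and $k$.

Since $0\le\lambda_k\le1$, the preceding proofs apply with these replacements and give (3.8). Inequality (3.6) becomes $\|v_k\|^2\le\lambda_k^2\|v_{k-1}\|^2+C/k$, so $v_k$ is bounded.

In the Lipschitz case $\|\Delta_k\|^2\le Cd_k$, and (2.3) gives $d_k=\mathcal O(k^{-2})$. For $\alpha>2$, the recursion $d(f_k)=(1-m_k^{-1})d(f_{k-1})+d_k/m_k$ then gives $d(f_k)=\mathcal O(k^{-2})$. □

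**Remark 3.5.** So far, coordinates have been used only near the points $t_i$. With $I_i=\emptyset$, the results of Sections 3.2 and 3.3 therefore also hold when $\Theta$ is a compact subset of a smooth manifold.

### 3.4 Smooth Activation Functions and Stronger Norms

For smooth nodes the algorithm corrects the drift of $v_k$ by small shifts of the parameters. This removes the logarithm for the original step size.

**Theorem 3.6.** *Let Assumptions 3.1 hold and let $\Theta$ be a box. Let $X$ be a Banach space continuously embedded in $L^2(\Omega)$, and suppose that $t\mapsto\varphi_t$ is of class $C^3$ with values in $X$. Then, almost surely, every sequence generated by Algorithm 2.1 satisfies*
$$\|f_k-Pf^\delta\|_X=\mathcal O(1/k).$$
*Moreover $\|g_k-a_{i(k)}\|_X=\mathcal O(1/k)$, and for each $i$ the number of $j\le k$ with $i(j)=i$ is $c_ik+\mathcal O(1)$.*

*Proof.* The derivatives of $\varphi_t$ of order at most two are Lipschitz in $t$. As in Section 3.1, the correspondingly differentiated noise series converge uniformly almost surely. Hence $d\circ\psi$ is of class $C^2$.

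*Step 1: reduction to finitely many directions.* We now have $\|\Delta_k\|^2\le Cd_k$. Thus (2.3) gives
$$d_k\le C(1+\|S_{k-1}\|)^2/k^2,\tag{3.9}$$
which is summable by Theorem 3.3. Put
$$T_i=\operatorname{span}\{\partial_l\psi(\tau_i):l\notin I_i\},\qquad W=V+T_1+\dots+T_N .$$
By Taylor's formula and (3.3), the distance in $X$ from $\Delta_k$ to $T_{i(k)}$ is at most $Cd_k$. Hence $S_k$ stays at bounded $X$-distance from the finite-dimensional space $W$. In view of (3.8), it suffices to bound $\|v_k\|$.

Let $D_iv=(\langle v,\partial_l\psi(\tau_i)\rangle)_{l\notin I_i}$. The form $\sum_i|D_iv|^2$ vanishes on $W^\perp$ and is positive definite on $W\cap V^\perp$. Since $v_k\perp V$ and $\operatorname{dist}(v_k,W)\le C$, we obtain
$$\sum_i|D_iv_k|^2\ge c\|v_k\|^2-C.\tag{3.10}$$

*Step 2: a better competitor.* Let $i=i(k)$ and $h=\varepsilon D_iv_{k-1}/k$, where $\varepsilon>0$ is fixed below. Let $a'$ be the node obtained from $a_i$ by subtracting $h$ from the coordinates $l\notin I_i$. It belongs to $G$ for large $k$, because $h\to0$.

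In these coordinates $\tau_i$ is an interior minimum of $d\circ\psi$, so $d(a')\le C|h|^2$. Using (3.8), we find
$$Q_k(a')-Q_k(a_i)\le-2h\cdot D_iv_{k-1}+C|h|+Ck|h|^2\le\frac{C-c\,|D_iv_{k-1}|^2}{k},$$
provided $\varepsilon$ is small enough. Repeating the derivation of (3.6) with $Q_k(g_k)\le Q_k(a')$ yields
$$\|v_k\|^2\le\|v_{k-1}\|^2+\frac{C-c\,|D_{i(k)}v_{k-1}|^2}{k}.\tag{3.11}$$

*Step 3: every contact node is used regularly.* For fixed $L$ and $k\to\infty$,
$$\sum_{j=k+1}^{k+L}(a_{i(j)}-p)=u_{k+L}-u_k+o(1).$$
The $a_i$ are linearly independent. So, for large $k$, the number of occurrences of $i$ in this window differs from $Lc_i$ by at most a constant independent of $L$. Fix $L$ so large that every $i$ occurs.

Within a window, $|D_iv_j|^2$ varies by $\mathcal O(\log k/k)$, by Theorem 3.3 and (3.9). Summing (3.11) and using (3.10), we get for large $k$
$$\|v_{k+L}\|^2\le\|v_k\|^2+\frac{C-c\|v_k\|^2}k .$$
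Thus $v_k$ is bounded, which proves the rate.

Now (3.9) and (3.3) give $\|\Delta_k\|_X=\mathcal O(1/k)$. Finally, let $n_i(k)$ be the number of $j\le k$ with $i(j)=i$. The vector $\sum_i(n_i(k)-c_ik)a_i$ is bounded modulo $T_1+\dots+T_N$. By (A3), its coefficients are bounded. □

By (2.4), the rate is exact unless $Pf^\delta$ is a single node. The last assertion shows that the iteration also identifies the nodes and the weights of the finite network $Pf^\delta$.

## 4 Applications

### 4.1 Ridge Constructions and Radial Basis Functions

**Proposition 4.1.** *Assumptions 3.1 hold for white noise in each of the following cases.*

*(a) $\Phi(x,t)=\exp(-\lambda|x-t|^2)$ with fixed $\lambda>0$.*

*(b) $\Phi(x,t)=\sigma(a\cdot x+b)$ with $t=(a,b)$, where $\sigma$ is the logistic function or $\tanh$. Here $a\ne0$ on $\Theta$ and $\Theta\cap(-\Theta)=\emptyset$.*

*(c) $\Phi(x,t)=(a\cdot x+b)_+^n$ with an integer $n\ge0$, where $n=0$ means the Heaviside function. Here $\Theta\subset S^{\nu-1}\times\mathbb R$ satisfies $\Theta\cap(-\Theta)=\emptyset$, and each hyperplane $a\cdot x+b=0$ with $(a,b)\in\Theta$ meets $\Omega$.*

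*Proof.* In all cases $\varphi_t$ is uniformly bounded and is Lipschitz in $t$ with values in $L^1(\Omega)$. This gives (A1) and (A2).

The law of white noise does not depend on the basis. We choose $e_j\in C_c^\infty(\Omega)$ such that only the zero distribution annihilates all $e_j$. Then the $\eta_j$ are smooth. It remains to show that the distributions $\partial_t^\alpha\Phi(\cdot,t_i)$, $|\alpha|\le2$, are linearly independent.

(a) After division by $e^{-\lambda|x|^2}$, they become $e^{2\lambda t_i\cdot x}$ times polynomials with leading monomials $x^\alpha$. Such functions are independent on every open set.

(b) We argue with poles, as in [12]. Take the logistic function; $\tanh$ is treated in the same way. A linear relation has the form
$$\sum_j\sum_{l\le2}q_{jl}(x)\,\sigma^{(l)}(a_j\cdot x+b_j)=0,$$
where the coefficients of the polynomials $q_{jl}$ are those of the relation. It extends meromorphically to $\mathbb C^\nu$. Among the nodes that occur, let $t_1$ have the largest $|a_j|$.

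For an odd prime $\ell$, consider the polar hyperplane $a_1\cdot x+b_1=\mathrm i\pi\ell$. It is polar for another node $t_j$ only if $t_j=\lambda t_1$ with $\lambda\ell$ an odd integer. Since $0<|\lambda|<1$, this happens for at most one prime for each $j$. On the infinitely many remaining hyperplanes, the nonzero $q_{1l}$ with the largest $l$ must vanish. This is impossible.

(c) Restrict a relation to a small ball in $\Omega$ that meets only the $i$-th hyperplane. Write $z=a\cdot x+b$ and $\sigma(z)=z_+^n$. Let $z_1,\dots,z_\nu$ be the derivatives of $z$ with respect to local parameters at $t_i$. Their restrictions to the hyperplane form a basis of the affine functions on it.

The relation states that an expression $q_2\sigma''(z)+q_1\sigma'(z)+q_0\sigma(z)$ is smooth on the ball. Here $q_2$ is the quadratic form in $z_1,\dots,z_\nu$ whose coefficients are those of the second derivatives in the relation. The coefficient of the most singular term must vanish on the hyperplane, so this form is zero. The same argument then removes the first derivatives, and finally $q_0$. □

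Thus Theorem 3.3 and Corollary 3.4 apply in all three cases. In cases (a) and (b) with a box $\Theta$, Theorem 3.6 applies with $X=H^s(\Omega)$ and $X=C^s(\overline\Omega)$ for every $s$. For a box, the condition $\Theta\cap(-\Theta)=\emptyset$ in (b) already follows from $a\neq0$.

These two cases also admit noise in $L^2(\Omega)$. On a cube, for example, take the Legendre basis ordered by degree and $\beta_j=1/j$. Then (A1) holds because the Legendre coefficients of smooth functions decay faster than any power.

We do not know whether the factor $\sqrt{\log k}$ is needed for ReLU and Heaviside nodes with step size $1/k$.

### 4.2 Finitely Many Measurements

If the data are given at points $x_1,\dots,x_m$, then $H=\mathbb R^m$ and $\varphi_t=(\Phi(x_j,t))_j$. Assumption (A3) now fails, and the contact set may be infinite. We assume only that $G$ is compact and subanalytic. For parameters in a box, this covers analytic and continuous piecewise polynomial activation functions, variable widths, and nodes that are themselves deep networks. It also covers the rank-one matrices or tensors of norm one.

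Below, *definable* means globally subanalytic. We use cell decomposition and the Łojasiewicz inequality (see [9]), together with the following consequence of Verdier's stratification theorem (cf. [18]).

**Lemma 4.2** (reinforced projection formula [5]; see also [8]). *Let $\Psi:\mathbb R^n\to\mathbb R$ be convex and definable. There is a partition of $\mathbb R^n$ into finitely many definable $C^3$-submanifolds $M$, on each of which $\Psi$ is of class $C^3$, with the following property. Every $x_0\in M$ has a neighbourhood $U$ such that*
$$\|\Pi_{T_xM}\,\xi-\nabla_M\Psi(x)\|\le C\|x'-x\|\qquad\text{for }x\in M\cap U,\ x'\in U,\ \xi\in\partial\Psi(x').$$

**Theorem 4.3.** *Let $G\subset\mathbb R^m$ be compact and subanalytic. There is a closed subanalytic set $\Sigma$ of dimension less than $m$ such that, for all $y\notin\Sigma$, every sequence generated by Algorithm 2.1 satisfies*
$$\|f_k-Py\|=\mathcal O(1/k).$$
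*In particular, this holds almost surely for any noise that has a density.*

*Proof.* Define
$$\Psi(x,\lambda)=\max_{g\in G}\big(\langle x,g\rangle-\lambda\|g\|^2\big),\qquad\Psi_0=\Psi(\cdot,0).$$
A maximizer $g$ gives the subgradient $(g,-\|g\|^2)$. Apply Lemma 4.2, intersect the strata with $\{\lambda=0\}$, and decompose the intersections into $C^3$-cells. The estimate of the lemma passes to submanifolds by projection. We obtain a finite definable partition of $\mathbb R^m$ into manifolds $M$ such that, locally near each point of $M\times\{0\}$,
$$\|\Pi_{T_xM}\,g-\nabla_M\Psi_0(x)\|\le C(\|x'-x\|+|\lambda|)\tag{4.1}$$
whenever $x\in M$ and $g$ is a maximizer for $(x',\lambda)$.

The map $P$ is definable. Outside a closed definable set $\Sigma$ of dimension less than $m$, each $y$ therefore has a neighbourhood on which

- $P$ is of class $C^1$,
- $DP$ and $I-DP$ have constant rank,
- the values of $I-P$ lie in a single manifold $M$.

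Fix such a $y$, and put $r=y-p$ and $T=T_rM$.

*Step 1: local geometry.* Parametrize $M$ near $r$ by
$$\chi(s)=r+s+\omega(s),\qquad s\in T,\quad \omega(s)\in T^\perp,\quad \omega(s)=\mathcal O(|s|^2).$$
The function $F(s)=\Psi_0(\chi(s))-\langle p,\chi(s)\rangle$ is nonnegative and vanishes at $0$. Hence $\nabla F(s)=As+\mathcal O(|s|^2)$ with $A$ symmetric and positive semidefinite.

By Moreau's decomposition, $(I-P)(y+z)$ minimizes $\Psi_0(x)+\frac12\|x-y-z\|^2$. For small $z$ it equals $\chi(s)$, where $s$ minimizes $F(s)+\frac12\|\chi(s)-r-z\|^2$. Linearizing the optimality condition gives
$$I-DP(y)=(I+A)^{-1}\Pi_T .\tag{4.2}$$

The fibres of $I-P$ and of $P$ through $y$ are convex. By the constant rank theorem they are manifolds near $y$. Each fibre is therefore a neighbourhood of $y$ in its own affine tangent space.

The fibre of $I-P$ is $r+\mathrm{co}(Z)$. Thus (4.2) shows that $V=T^\perp$ and that $p$ lies in the relative interior of $\mathrm{co}(Z)$.

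If $z\in\ker A$, then $DP(y)z=0$ by (4.2). Hence $P(y\pm\varepsilon z)=p$ for some $\varepsilon>0$, which means that
$$|\langle z,g-p\rangle|\le C\,d(g)\qquad\text{for all }g\in G.\tag{4.3}$$

*Step 2: $u_k$ is bounded.* The node $g_k$ is a maximizer for $(r_k,\frac1{2k})$, where
$$r_k=y-\tfrac{k-1}kf_{k-1}=r-S_{k-1}/k+p/k .$$
By Lemma 2.2, $r_k\to r$. Also $\nabla F(0)=0$ means that $\nabla_M\Psi_0(r)=\Pi_Tp$. So (4.1) with $x=r$ gives
$$\|v_k-v_{k-1}\|\le C(1+\|S_{k-1}\|)/k .$$
Consequently $b_k\le2\|v_{k-1}\|\,\|v_k-v_{k-1}\|\le C$, again by Lemma 2.2. Lemma 2.3 shows that $u_k$ is bounded.

*Step 3: a linear recursion for $v_k$.* Take $s=-v_{k-1}/k$. Then $|s|^2=\mathcal O(1/k)$, and by Step 2, $\|r_k-\chi(s)\|=\mathcal O(1/k)$. Now (4.1) with $x=\chi(s)$ gives
$$D\chi(s)^*(g_k-p)=\nabla F(s)+\mathcal O(1/k).$$
Let $L(u)$ denote the Hessian of $\langle u,\omega(\cdot)\rangle$ at $0$; it is linear in $u$. Since $g_k-p=S_k-S_{k-1}$, the last equation becomes
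$$v_k-v_{k-1}=-\tfrac1kAv_{k-1}+\tfrac1kL(u_k-u_{k-1})\,v_{k-1}+\mathcal O(1/k).$$

We remove the oscillating term by setting $w_k=v_k-L(u_k)v_k/(k+1)$. We have $w_k-v_k=\mathcal O(k^{-1/2})$ and $v_k/(k+1)-v_{k-1}/k=\mathcal O(1/k)$. It follows that
$$w_k=(I-A/k)\,w_{k-1}+\mathcal O(1/k).$$
Hence the components of $v_k$ along eigenvectors of $A$ with positive eigenvalue are bounded. Those in $\ker A$ are $\mathcal O(\log k)$.

*Step 4: the kernel of $A$.* By the Łojasiewicz inequality, $\operatorname{dist}(g,Z)\le C\,d(g)^\vartheta$ on $G$ for some $\vartheta\in(0,1)$. Together with (2.3) and Step 3, this gives
$$d(g_k)=\mathcal O\big((\log k/k)^{1/(1-\vartheta)}\big),$$
which is summable. By (4.3), the components of $v_k$ in $\ker A$ are bounded as well. □

**Remark 4.4.** Theorem 4.3 also holds for herding, that is, when $g_k$ maximizes $\langle y-f_{k-1},g\rangle$. In that case, for all $a\in Z$,
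$$\|S_k\|^2\le\|S_{k-1}\|^2+2\langle S_{k-1},a-p\rangle+R^2,\qquad (k-1)\,d(g_k)\le\|S_{k-1}\|\,\|g_k-a\| .$$
The first inequality gives Lemma 2.2 with $R^2$ in place of $\gamma$, and Lemma 2.3 without the depth term in $b_k$. The second replaces (2.3). Finally, (4.1) is used with $\lambda=0$ and $x'=y-f_{k-1}=r_k+\mathcal O(1/k)$.

## 5 Examples with Slow Convergence

### 5.1 Exact Data

The exceptional set in Theorem 4.3 cannot be omitted. For exact data, the exponent can be arbitrarily close to that of (1.1).

**Example 5.1.** Let $\ell\ge2$ be even, and take
$$G=\{(\pm1+s,\,s^\ell):|s|\le\tfrac18\}\subset\mathbb R^2,\qquad y=f=0\in K .$$
Write $S_k=(X_k,Y_k)$. The sequence $Y_k$ is nondecreasing, and of any two consecutive indices at least one has $|X_k|\ge7/16$.

At such a step either $|s|=1/8$, or stationarity gives $X_k+\ell Y_ks^{\ell-1}=0$. In both cases
$$Y_k-Y_{k-1}=s^\ell\ge c\min\big(1,Y_k^{-\ell/(\ell-1)}\big).$$
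Summation yields $Y_k\ge ck^{(\ell-1)/(2\ell-1)}$, and therefore
$$\|f-f_k\|\ge c\,k^{-\ell/(2\ell-1)} .$$
After an arbitrarily small random perturbation of $f$ with a density, the iterates converge to their limit at the rate $1/k$.

### 5.2 Irregular Sets of Nodes

For general compact sets, noise gives no quantitative improvement of Lemma 2.2, even in three dimensions.

**Theorem 5.2.** *For every positive sequence $\omega_k\to0$ there are a compact set $G\subset\mathbb R^3$ and a nonempty open set $U\subset\mathbb R^3$ with the following property. For almost all $y\in U$, every sequence generated by Algorithm 2.1 satisfies*
$$\limsup_{k\to\infty}\ \sqrt k\,\|f_k-Py\|/\omega_k=\infty .$$

*Proof. Construction.* Let $\varepsilon_j=2^{-j-2}$ and $h_0=1$. For $j\ge1$ choose recursively a power $k_j$ of $4$ such that
$$k_j\ge j^6h_{j-1}^{-2},\qquad\sup_{k\ge k_j}\omega_k\le\varepsilon_j^2,$$
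and put $h_j=\varepsilon_jk_j^{-1/2}$. The grids $\Gamma_j=h_j\mathbb Z$ are nested, and $h_j\le\varepsilon_jh_{j-1}/j^3$.

Let $\varepsilon(x)=\varepsilon_j$ if $j\ge1$ is the first index with $x\in\Gamma_j$, and let $\varepsilon(x)=0$ if there is no such index. This function is upper semicontinuous, so
$$G=\{(x,x^2,z):\ 0\le x\le1,\ \big||z|-1\big|\le\varepsilon(x)\}$$
is compact. Let $U$ consist of the points
$$y=(x_0,x_0^2,z_0)+\lambda(2x_0,-1,0),\qquad 0<x_0<1,\quad|z_0|<\tfrac14,\quad1<\lambda<2 .$$
This parametrization is a diffeomorphism. We have $p=(x_0,x_0^2,z_0)$ and $d(g)=\lambda(x-x_0)^2$.

By the Borel–Cantelli lemmas, almost every $x_0$ has two properties:

- $\operatorname{dist}(x_0,\Gamma_{j-1})\ge h_{j-1}/j^2$ for all large $j$.
- For infinitely many $j$ there is $x_*\in\Gamma_j$ with $x_*-x_0\in[h_j/4,\,3h_j/8]$. These events depend on disjoint blocks of three binary digits of $x_0$.

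Fix such an $x_0$, and suppose that $\|S_k\|=\mathcal O(\omega_k\sqrt k)$. Let $j\to\infty$ along the indices of the second property, and write $h=h_j$. Then
$$\|S_k\|=o(k_jh)\qquad\text{for }k_j\le k\le2k_j .\tag{5.1}$$

*The selection rule.* Let $S_k^{(3)}$ be the third coordinate of $S_k$, and put $m_k=\min_\pm|S_{k-1}^{(3)}\pm1-z_0|$. For given $x$, the optimal $z$ gives $|S_k^{(3)}|=(m_k-\varepsilon(x))_+$. By induction, $|S_k^{(3)}|\le m_k\le1$. Since $|z-z_0|\ge1/2$, at least one of any two consecutive steps has $m_k\ge1/4$.

Put $\Delta=x-x_0$. For $k_j<k\le2k_j$, the chosen $x$ minimizes an expression of the form
$$\big(2k\lambda+\mathcal O(1)\big)\Delta^2+o(k_jh)\,|\Delta|+(m_k-\varepsilon(x))_+^2 .\tag{5.2}$$
Comparison with $x_0$ shows that $\Delta=\mathcal O(k_j^{-1/2})$. Hence neither $x$ nor $x_*$ lies in $\Gamma_{j-1}$. Two cases remain.

- If $x\in\Gamma_j$, the last term of (5.2) is the same for $x$ and $x_*$. All points of $\Gamma_j$ other than $x_*$ have $|\Delta|\ge5h/8$, so $x=x_*$.
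- If $x\notin\Gamma_j$, comparison with the point of $\Gamma_{j+1}$ nearest to $x_0$ gives $\Delta=o(h)$.

The second case cannot occur when $m_k\ge1/4$. Indeed, passing to $x_*$ would lower the last term of (5.2) by at least $\varepsilon_j/8$, and would raise the others by only $\mathcal O(k_jh^2)=\mathcal O(\varepsilon_j^2)$.

So at least half of the steps have $\Delta\ge h/4$, and the others have $\Delta=o(h)$. The first coordinate of $S_{2k_j}-S_{k_j}$ is therefore at least $k_jh/8-o(k_jh)$. This contradicts (5.1). □
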